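# Exact Sampling from the Equilibrium of Smooth Entry-Exit Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing exact samplers for Hopenhayn's model of firm dynamics take the exit threshold as given. We construct an algorithm that samples exactly from the stationary *equilibrium*, in which exit is optimal and the output price is set by free entry. Firms may carry arbitrary state variables besides productivity. We assume fixed input prices, a transition density that can be evaluated and is bounded away from zero, primitives with $r>2$ derivatives in productivity and price, and an interior, nondegenerate equilibrium, all with known bounds. The number of operations per draw has tail $O(t^{-r/2})$, and hence finite mean. The constants are large, but they do not depend on the number of state variables. We also prove that, over this class of models, the exponent $r/2$ is optimal, the density cannot be replaced by a simulator, and no algorithm can decide with certainty whether a given firm exits.

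*Keywords:* Simulation, stationary equilibrium, firm dynamics, optimal stopping, Bernoulli factory

*JEL Classifications:* C61, C63

## 1 Introduction

In the model of Hopenhayn (1992), firms choose when to leave an industry, and the price adjusts until entry is just worth its cost. These two decisions shape the stationary distribution of firms, which is the model's main prediction. Neither the decisions nor the distribution are normally available in closed form.

Kamihigashi and Stachurski (2013, 2015) showed how to draw exactly from the stationary distribution generated by a *specified* exit threshold. Nishimura and Stachurski (2010) did the same for a specified savings rule in an incomplete markets model. These methods remove burn-in error. However, the threshold solves an infinite horizon stopping problem, at a price that depends on the value of that problem. If the threshold is computed numerically, the draws come from a nearby economy. The discrepancy can sometimes be bounded (Santos and Peralta-Alva, 2005), but it does not shrink as more draws are taken.

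In this paper we remove this second error. Starting from the primitives, we generate exact IID draws from the equilibrium distribution at finite expected cost per draw. Besides productivity, a firm may have characteristics in any standard Borel space, such as a long vector of persistent demand and cost shocks. Nothing needs to be continuous in these characteristics, and the cost bound does not depend on their dimension. We do require smoothness in productivity and price, a positive transition density that can be evaluated, fixed input prices, and an interior, nondegenerate equilibrium (assumptions 2.1 and 2.2).

When productivity is the only state variable, one could bracket the threshold by deterministic quadrature and refine the bracket whenever a simulated firm falls inside it, in the spirit of the series method (Devroye, 1986). In our setting this approach is impossible, because no terminating algorithm can always tell whether a given firm exits. The equilibrium can nevertheless be sampled exactly.

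Several lines of earlier work come close. Rust (1997) and Kearns, Mansour and Ng (2002) use randomization to solve high dimensional dynamic programs approximately. Zhou *et al.* (2021) and Syed and Wang (2023) construct unbiased estimates of finite horizon stopping values and nested expectations. Their estimates are unbounded and their cost bounds diverge with the horizon, whereas we need bounded estimates and an infinite horizon. Branching representations give unbiased solutions of nonlinear equations when the nonlinearity or the horizon is small (Henry-Labordère *et al.*, 2019). Bernoulli factories have been used for exact sampling from a *given* Markov chain (Asmussen, Glynn and Thorisson, 1992; Flegal and Herbei, 2012; Lee, Doucet and Łatuszyński, 2014). We know of no earlier exact sampler for an entry-exit equilibrium.

Our main tool is a fixed point theorem for bounded unbiased estimates (theorem 3.2). Correcting an approximate solution by simulation is an old idea (Halton, 1962). The difficulty here is that no computed approximation is certain to be accurate. We therefore expand around the *mean* of a biased randomized solver. This mean is unknown, but it is certainly close to the solution, and the solver estimates it without bias.

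Section 2 gives background and describes the model. Section 3 presents the algorithm and the results, and section 4 concludes. Proofs are collected in section 5.

## 2 Preliminaries

Vectors carry the maximum norm and matrices the induced norm. Write $r=a+b$ with $a$ an integer and $0<b\le1$. For a function $f$ on a box, $\|f\|_r$ is the largest of the sup norms of its partial derivatives of order at most $a$ and the $b$-Hölder constants of those of order $a$. We write $f\in C^r$ when $\|f\|_r<\infty$, and set $\alpha:=r/2$. All functions are measurable.

### 2.1 Bernoulli Factories

If a random variable $X\in[0,1]$ has mean $\theta$ and $U$ is an independent uniform, then $\{U\le X\}$ has probability exactly $\theta$. Rejection sampling can therefore be run with nonnegative, bounded, unbiased estimates in place of the target density.

A *Bernoulli factory* turns such estimates of $\theta$ into an estimate of $f(\theta)$ of the same kind (Keane and O'Brien, 1994; Nacu and Peres, 2005). Holtz, Nazarov and Peres (2011) showed that, for noninteger $r$, a function $f:[0,1]\to(0,1)$ in $C^r$ has a factory whose number of inputs has tail $O(t^{-r/2})$, and they proved a converse. See also Koskela *et al.* (2025).

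It is tempting to solve $u=f(u)$ by letting a factory for $f$ call itself for its inputs. But each call typically makes many further calls, even when $f$ is a contraction, so the recursion need not end. In addition, the Bellman operator has a kink and the exit rule has a jump. These are the obstacles we must overcome.

### 2.2 The Model

A firm's state is $s=(\phi,z)\in S:=[0,1]\times Z$, where $\phi$ is productivity and $Z$ is a standard Borel space. The symbol $\diamond$ stands for the state, and also the characteristic, of a potential entrant. Transitions from $s\in S\cup\{\diamond\}$ follow the stochastic kernel

$$P(s,ds')=k(s,s')\,d\phi'\,Q(z,dz'),$$

where $Q$ is an arbitrary stochastic kernel. Entrants are drawn from $\nu:=P(\diamond,\cdot)$. In the leading case, $z$ follows $Q$ and $k$ is the conditional density of $\phi'$ given $(s,z')$. In general, productivity can also influence $z'$ through $k$. When $Z$ is a single point we have Hopenhayn's model with fixed input prices.

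Profit is $\pi(s,p)$, where the relevant range of the output price $p$ has been rescaled to $[0,1]$. With discount factor $\beta\in(0,1)$, the value of a firm is the unique bounded solution of

$$v_p=\pi(\cdot,p)+\beta\max\{0,Pv_p\}.$$

Given the entry cost $c_e$, the equilibrium price $p^*$ satisfies $Pv_{p^*}(\diamond)=c_e$. Let $w^*:=Pv_{p^*}$. A firm exits when $w^*(s)<0$.

Fix $r>1$ and $B\ge4$.

**Assumption 2.1.** We have $\beta\le1-1/B$, $k\ge1/B$ and $\partial_p\pi\ge1/B$. For all $z,z'$ and $s$, the functions $(\phi,\phi')\mapsto k((\phi,z),(\phi',z'))$, $\phi'\mapsto k(\diamond,(\phi',z'))$ and $p\mapsto\pi(s,p)$ satisfy $\|\cdot\|_r\le B$.

**Assumption 2.2.** There is an equilibrium price $p^*\in[1/B,1-1/B]$. For each $z$, we have $\partial_\phi w^*(\cdot,z)\ge1/B$, and $w^*(\cdot,z)$ vanishes at a point $x^*(z)\in[1/B,1-1/B]$.

A positive lower bound on the slope follows from the usual monotonicity conditions. In the leading case, it suffices that $\phi'$ be stochastically increasing in $\phi$ given $(z,z')$, and that both $\pi$ and the conditional mean of $\phi'$ increase in $\phi$ at rates bounded away from zero. The condition on $x^*$ says that the worst firms of each type exit and the best remain.

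Our target is the equilibrium distribution $\mu^*$, the probability measure satisfying

$$\mu^*(A)=\int\big[P(s,A)\mathbb 1\{\phi\ge x^*(z)\}+\nu(A)\mathbb 1\{\phi<x^*(z)\}\big]\,\mu^*(ds).\tag{1}$$

Demand determines only the total mass of firms, which we normalize to one.

### 2.3 Simulation

An algorithm knows $r$, $B$, $\beta$ and $c_e$. At unit cost it can draw from $Q(z,\cdot)$, evaluate $k$ or $\pi$, draw a uniform, or perform an elementary operation on real numbers. It is not given $p^*$, $w^*$ or $x^*$. A *reference draw from $z$* is a pair $(\tau,z')$ with $\tau$ uniform on $[0,1]$ and, independently, $z'\sim Q(z,\cdot)$.

Except in proposition 3.1, we take $r>2$. A random cost $T$ is *admissible* if $\mathbb P\{T>t\}\le Ct^{-\alpha}$ for all $t>0$. Since $\alpha>1$, admissible costs have finite mean.

Let $\theta(a)$ be a family of vectors or matrices indexed by an input $a$. We call $\theta$

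- *approximable* if, for each $\epsilon>0$, a procedure of bounded cost returns $\hat\theta$ with $\mathbb E|\hat\theta-\theta(a)|\le\epsilon$;
- *estimable* if a procedure of admissible cost returns a bounded $\hat\theta$ with $\mathbb E\hat\theta=\theta(a)$.

All bounds are uniform in $a$, and separate runs use independent randomness. In each result below, the constants in the conclusion depend only on those in the hypotheses.

**Lemma 2.1.**

*(a) Sums and products of estimable families are estimable, as are their expectations over an input that can be drawn at admissible cost. If $\theta$ is estimable, then so is $f(a,\theta(a))$, provided that $f(a,\cdot)$ can be evaluated at bounded cost and has uniformly bounded $C^r$ norm on a fixed box containing the estimates.*

*(b) If $\theta$ is estimable and $|\theta|\le\eta$ for a known $\eta>0$, then $\theta$ is estimable with estimates bounded by $c\eta$. Here $c$ depends only on $r$ and the dimension of $\theta$.*

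*(c) If the scalar family $\theta(a,j)$ is estimable, $\theta\ge\eta$ for a known $\eta>0$, and the law $\rho_a$ can be sampled at bounded cost, then the law proportional to $\theta(a,j)\rho_a(dj)$ can be sampled exactly at admissible cost.*

Part (b) is used repeatedly. It says that the size of an estimate can be reduced to the size of the quantity being estimated, at the price of a larger constant in the cost.

## 3 Exact Sampling

We begin by removing the jump in (1) with a change of variable, as is common in free boundary problems. Let $I:=[0,1]\times Z$. For $i=(\tau,z)\in I$ and $x\in[0,1]$, put

$$i[x]:=(x+(1-x)\tau,\,z),\qquad s(i):=i[x^*(z)],\qquad s(\diamond):=\diamond.$$

A surviving firm in state $s(i)$ receives the *label* $i$, and an exiting firm receives the label $\diamond$. Thus a label records a firm's position relative to the unknown threshold.

Set $\epsilon_0:=1/(2B^2)$. For a label $i$ and $j=(\tau',z')\in I$, define

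$$\kappa_1(i,j):=(1-x^*(z'))\,k(s(i),s(j)),\qquad \kappa_0(i,j):=x^*(z')\,k\big(s(i),(x^*(z')\tau',z')\big)-\epsilon_0 .$$

Both weights are at least $\epsilon_0$. Let $K$ be the following kernel on labels. From $i$, propose a reference draw $j$ from the characteristic of $i$, together with a fair bit $b$. Reweight the proposal in proportion to $\kappa_b(i,j)$. Then move to $j$ if $b=1$ and to $\diamond$ if $b=0$.

**Lemma 3.1.** *Under assumptions 2.1 and 2.2, equation (1) has the unique solution*

$$\mu^*=\sum_{n\ge0}\epsilon_0(1-\epsilon_0)^n\int K^n(\diamond,di)\,P(s(i),\cdot).$$

This is the splitting representation of Murdoch and Green (1998), applied to labels. It leads to the following algorithm.

> **Algorithm 1:** Exact draw from the equilibrium $\mu^*$
>
> 1. Set $i=\diamond$ and draw $N$ with $\mathbb P\{N=n\}=\epsilon_0(1-\epsilon_0)^n$ for $n\ge0$.
> 2. Repeat $N$ times: replace $i$ by a draw from $K(i,\cdot)$, using lemma 2.1(c) with weights $\kappa_b(i,j)$.
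> 3. Return a draw from $P(s(i),\cdot)$, using lemma 2.1(c) with weights $k(s(i),\cdot)$ on reference draws.

All the weights are smooth functions of at most two values of $x^*$. The algorithm can therefore be run provided that $x^*$ is estimable. Our main result says that it is.

**Theorem 3.1.** *Let $r>2$ and let assumptions 2.1 and 2.2 hold. Then $p^*$, $x^*(z)$ and $w^*(s)$ are estimable. Algorithm 1 returns an exact draw from $\mu^*$, and its cost $T$ satisfies*

$$\mathbb P\{T>t\}\le Ct^{-r/2}\quad(t>0),\qquad \mathbb ET\le C.$$

*Every aggregate $\int h(s,p^*)\mu^*(ds)$ is also estimable, provided that $h$ can be evaluated at unit cost and $\|h(s,\cdot)\|_r\le B$ for all $s$. All constants depend only on $r$ and $B$, and not on $Z$ or $Q$.*

In particular, $n$ independent draws have expected cost $O(n)$. Kolmogorov confidence bands built from them are valid for the equilibrium productivity distribution itself.

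The proof rests on a general result. Let $I$ now be any measurable index set, let $R\subset\mathbb R^q$ be a compact box, and let $u^*:I\to R$ stay at distance at least $\delta_0>0$ from the boundary of $R$. Suppose that, given $i\in I$, we can simulate at bounded cost a random element $\omega$ that determines indices $j_1,\dots,j_n\in I$ and a function $F(\omega,\cdot):R^n\to\mathbb R^q$. Suppose that this function can be evaluated at bounded cost, has uniformly bounded $C^r$ norm, and satisfies

$$u^*(i)=\mathbb E_iF(\omega,Y^*),\qquad Y^*:=(u^*(j_1),\dots,u^*(j_n)).\tag{2}$$

For each $l$, let $\omega_l$ be a part of $\omega$ that, together with $i$, determines $j_l$. Suppose that $\omega$ can be resimulated given $\omega_l$ at bounded cost. Write $\partial_lF$ for the Jacobian of $F$ in its $l$-th vector argument.

**Theorem 3.2.** *Let $r>2$. There is an $\eta>0$, depending only on $r$ and $q$, with the following property. In the setting above, if $u^*$ is approximable and*

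$$\sum_{l=1}^n\mathbb E_i\Big|\,\mathbb E_i\big[\partial_lF(\omega,Y^*)\mid\omega_l\big]\Big|\le\eta\qquad\text{for all }i,\tag{3}$$

*then $u^*$ is estimable, with estimates in $R$.*

The constant $\eta$ depends neither on $n$ nor on the size of $F$. Condition (3) restricts only first derivatives at the solution, and only after averaging. The nonlinearity may be arbitrarily strong.

To apply the theorem, we unroll the Bellman equation for many periods and take a Newton step in the price and the current threshold. Discounting makes the derivative in the terminal value small. The derivatives in the intermediate thresholds average to zero, because the marginal firm is indifferent between staying and leaving. This is a version of the zero Jacobian property of Aguirregabiria and Mira (2002).

Our last result marks the limits of theorem 3.1.

**Proposition 3.1.** *For each $r>1$ and all sufficiently large $B$, the following statements hold for the class of models satisfying assumptions 2.1 and 2.2.*

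*(a) No exact sampler for $\mu^*$ satisfies $\mathbb P\{T>t\}\le Ct^{-\alpha'}$ throughout the class with $\alpha'>r/2$. In particular, if $r<2$, no exact sampler has bounded expected cost.*

*(b) There is no almost surely terminating algorithm that, throughout the class, decides correctly with probability one whether a firm in a given state exits. This remains true if the firm is known not to be indifferent.*

*(c) If evaluations of $k$ are replaced by draws from $P(s,\cdot)$ at states of the algorithm's choice, then the class has no almost surely terminating exact sampler.*

Part (b) is consistent with theorem 3.1. Algorithm 1 knows whether each predecessor of the sampled firm exits, but never learns its productivity. It knows the productivity of the sampled firm, but never learns whether that firm exits.

## 4 Conclusion

Under assumptions 2.1 and 2.2 with $r>2$, the stationary equilibrium of an entry-exit model can be sampled with no error from burn-in, from the Bellman equation, or from the free entry condition. The expected cost is bounded independently of the dimension, and the tail exponent is the best possible.

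The constants produced by our proof are very large, and we have not implemented the algorithm. Our smoothness and positivity conditions are also stronger than those needed for a given threshold. For instance, they exclude the multiplicative example of Kamihigashi and Stachurski (2013). A version with practical running times remains to be found.

## 5 Proofs

Below, $c$ denotes constants that depend only on $r$ and the dimension $q$, while $C$ may depend on all constants in the hypotheses. We start with two auxiliary lemmas.

**Lemma 5.1.** *Let $X_1,X_2,\dots\ge0$ be adapted to $(\mathcal F_k)$, with $\mathbb P\{X_k>t\mid\mathcal F_{k-1}\}\le(b/t)^\alpha$ for all $t>0$. Let $\sigma\ge1$ be a stopping time with finite mean, and put $m:=\alpha/(\alpha-1)$. Then, for all $t>0$,*

$$\mathbb P\Big\{\sum_{k\le\sigma}X_k>2mb\sigma+t\Big\}\le c\,\mathbb E[\sigma]\,(b/t)^\alpha .$$

*Proof.* By scaling, take $b=1$, so that each $X_k$ has conditional mean at most $m$. It suffices to treat large $t$. Put

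$$y:=\frac t{2m},\qquad\lambda:=\frac{(\alpha-1)\log y}{2y},\qquad X_k':=X_k\mathbb 1\{X_k\le y\}.$$

The probability that $X_k\ne X'_k$ for some $k\le\sigma$ is at most $\mathbb E[\sigma]y^{-\alpha}$. Splitting the integral below at $x_0:=\lambda^{-1}\log(3/2)$ gives

$$\mathbb E[e^{\lambda X_k'}\mid\mathcal F_{k-1}]=1+\lambda\int_0^ye^{\lambda x}\,\mathbb P\{X'_k>x\mid\mathcal F_{k-1}\}\,dx\le1+\lambda\Big(\frac{3m}2+\frac{y^{(\alpha-1)/2}x_0^{1-\alpha}}{\alpha-1}\Big).$$

The last fraction tends to zero as $y\to\infty$. Hence, for large $t$, the process $\exp\{\lambda\sum_{k\le n}(X'_k-2m)\}$ is a supermartingale. The probability that it ever exceeds $e^{\lambda t}$ is at most $e^{-\lambda t}=y^{-\alpha}$. $\square$

It follows that a procedure has admissible cost if its number of steps is a stopping time with an admissible tail and each step has admissible cost conditional on the past. We use this fact freely.

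The next lemma is a multivariate version of the factory of Holtz, Nazarov and Peres (2011), with control over the size of the output. Its proof uses randomized telescoping as in Rhee and Glynn (2015). Let $\|f\|_{r,l}$ be the supremum of the $C^r$ norms of the sections of $f$ in coordinate $l$.

**Lemma 5.2.** *Let $f\in C^r([0,1]^q)$ and let $d_1,\dots,d_q$ be positive integers. Suppose that we have independent sources of IID $[0,1]$-valued variables with means $\theta_1,\dots,\theta_q$. There is a procedure that draws $J\ge0$ with $\mathbb P\{J\ge j\}=2^{-rj}$, requests $16d_l^24^J$ variables from each source $l$, and uses at most $c4^J\sum_ld_l^2$ operations and evaluations of $f$. Its output has mean $f(\theta)$ and, whatever values the sources deliver, is bounded by*

$$c\Big(\|f\|_\infty+\sum_ld_l^{-r}\|f\|_{r,l}\Big).$$

*The same holds for vector-valued $f$, using the same draws for every component.*

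*Proof.* Convert the inputs into coin tosses as in section 2.1. We use three classical inequalities (DeVore and Lorentz, 1993):

- Bernstein: $\|T'\|_\infty\le D\|T\|_\infty$ for trigonometric polynomials of degree $D$.
- Markov: $\|g'\|_\infty\le2D^2\|g\|_\infty$ for polynomials of degree $D$ on $[0,1]$.
- Jackson: each $f\in C^r([0,1])$ is within $cD^{-r}\|f\|_r$ of a polynomial of degree at most $D$.

*Polynomials.* Let $g(\theta)=\sum_ha_h\theta^h$ have degree at most $2d$. Let $H$ be the number of heads in $n:=16d^2$ tosses, and set

$$Ug:=\sum_ha_h\frac{H(H-1)\cdots(H-h+1)}{n(n-1)\cdots(n-h+1)}.$$

Then $\mathbb E\,Ug=g(\theta)$, and $Ug=\tilde g(H/n)$ for a polynomial $\tilde g$ of degree at most $2d$. We claim that $|Ug|\le2\|g\|_\infty$.

Let $V(y):=y(1-y)$. Differentiate $\tilde g((1-\cos\vartheta)/2)$ twice and apply the first two inequalities to get $\|V\tilde g''\|_\infty\le2(2d)^2\|\tilde g\|_\infty$. By concavity of $V$, we have $|y-u|/V(u)\le|y-\theta|/V(\theta)$ for $u$ strictly between $\theta\in(0,1)$ and $y$. Taylor's formula with integral remainder therefore gives

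$$|g(\theta)-\tilde g(\theta)|\le\|V\tilde g''\|_\infty\frac{\mathbb E(H/n-\theta)^2}{V(\theta)}\le\frac{8d^2}{n}\|\tilde g\|_\infty=\tfrac12\|\tilde g\|_\infty .$$

Hence $\|\tilde g\|_\infty\le2\|g\|_\infty$, which proves the claim.

*Approximation from point values.* Let $\Phi_d(\vartheta):=\sum_{|h|<d}(1-|h|/d)\cos h\vartheta\ge0$ be the Fejér kernel. Let $\vartheta_1,\dots,\vartheta_{4d}$ be equally spaced angles that include zero. Define the discrete de la Vallée Poussin operator by

$$L_df\Big(\frac{1-\cos\vartheta}2\Big):=\frac1{4d}\sum_{a=1}^{4d}f\Big(\frac{1-\cos\vartheta_a}2\Big)(2\Phi_{2d}-\Phi_d)(\vartheta-\vartheta_a).$$

Averaging over these angles is exact for trigonometric polynomials of degree below $4d$. So $L_d$ has norm at most 3 and fixes polynomials of degree at most $d$. Its values are polynomials of degree below $2d$. Jackson's inequality gives $\|f-L_df\|_\infty\le cd^{-r}\|f\|_r$.

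Thus $UL_d$ is a random signed measure on the nodes, with total variation at most 6. For even $d$,

$$|U(L_d-L_{d/2})f|\le cd^{-r}\|f\|_r.\tag{4}$$

The weights of these measures can be computed in $O(d^2)$ operations, by expanding the Chebyshev polynomials in monomials with their three-term recurrence.

*Telescoping.* Let $L_{l,j}$ be $L_{2^jd_l}$ acting on coordinate $l$. Then

$$f=\prod_lL_{l,0}\,f+\sum_{j\ge1}\sum_l\Big(\prod_{a<l}L_{a,j}\Big)(L_{l,j}-L_{l,j-1})\Big(\prod_{a>l}L_{a,j-1}\Big)f.$$

Given $J=j$, estimate the level $j$ term at $\theta$ and divide by $\mathbb P\{J=j\}$. To do so, for each undifferenced factor $L$, draw one node from $|UL|$ normalized to a probability, and multiply by its sign and by the total variation. Then apply $U(L_{l,j}-L_{l,j-1})$ to the remaining section of $f$.

The result is unbiased because the sources are independent. Before division it is bounded by $6^q\|f\|_\infty$ when $j=0$. By (4), it is bounded by $c2^{-rj}\sum_ld_l^{-r}\|f\|_{r,l}$ when $j\ge1$. The output is linear in $f$, which covers the vector case. $\square$

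Note that $\mathbb P\{4^J>t\}\le t^{-\alpha}$ for all $t>0$. The procedure therefore has admissible cost when the sources do.

*Proof of lemma 2.1.* (a) For sums and products, use independent runs. For expectations, first draw the input. For smooth functions, rescale the box and apply lemma 5.2 with $d_l=1$.

(b) Work one coordinate at a time, with estimates in $[-b,b]$, where $b\ge\eta$. Fix a compactly supported, piecewise polynomial $\psi\in C^r(\mathbb R)$ with $\psi(y)=y$ on $[-1,1]$. Then $f(y):=\eta\psi(y/\eta)$ satisfies $f(\theta)=\theta$. After rescaling $[-b,b]$ to $[0,1]$, we have $\|f\|_\infty\le c\eta$ and $\|f\|_r\le c\eta(b/\eta)^r$. Apply lemma 5.2 with $d=\lceil b/\eta\rceil$.

(c) Let $b$ bound the estimates, and let $X$ be the larger of $\eta$ and an average of $n$ estimates. Then $\theta-\mathbb EX$ is estimable and $|\theta-\mathbb EX|\le b/\sqrt n$. For a large fixed $n$, part (b) supplies an estimate $X'$ of this difference with $|X'|\le\eta$. So $X+X'$ is a bounded, nonnegative, unbiased estimate of $\theta$. Use it for rejection sampling from $\rho_a$. The acceptance probability is bounded away from zero, so the number of proposals has a geometric tail. $\square$

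*Proof of lemma 3.1.* Under the Markov kernel in (1), a firm with label $i$ is followed by a draw from $P(s(i),\cdot)$. Hence the labels form a Markov chain, and the solutions of (1) are exactly the measures $\int\tilde\mu(di)P(s(i),\cdot)$ with $\tilde\mu$ stationary for that chain.

Change variables separately on $[x^*(z'),1]$ and $[0,x^*(z'))$. This shows that the label chain has kernel $\epsilon_0\delta_\diamond+(1-\epsilon_0)K$. The equation $\tilde\mu=\epsilon_0\delta_\diamond+(1-\epsilon_0)\tilde\mu K$ has the unique solution $\sum_n\epsilon_0(1-\epsilon_0)^nK^n(\diamond,\cdot)$. $\square$

*Proof of theorem 3.2.* Let $0<\delta\le\min\{1,\delta_0/2\}$, to be fixed in step 3. Constants $C$ in bounds on magnitudes do not depend on $\delta$. Constants in bounds on costs may.

*Step 1: Centering.* Let $R_0$ be the box of points of $R$ at distance at least $\delta_0/2$ from its boundary. Let $\hat u(i)$ approximate $u^*(i)$ with mean error at most $\delta^2$, and project it onto $R_0$. Define

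$$\bar u(i):=\mathbb E\hat u(i),\qquad\xi^*(i):=\frac{u^*(i)-\bar u(i)}\delta.$$

Then $\bar u$ is estimable with estimates in $R_0$, and $|\xi^*|\le\delta$. It suffices to estimate $\xi^*$ with estimates in $[-1,1]^q$.

For $Y\in R_0^n$, let $G_l(\omega,Y)$ be the matrix of forward difference quotients of $F$ in its $l$-th argument, with step $\delta$. For $\Xi=(\xi_1,\dots,\xi_n)\in[-1,1]^{nq}$, let

$$\mathcal R(\omega,Y,\Xi):=\frac{F(\omega,Y+\delta\Xi)-F(\omega,Y)}\delta-\sum_lG_l(\omega,Y)\xi_l.$$

Let $\bar Y$ and $\Xi^*$ list the values of $\bar u$ and $\xi^*$ at $j_1,\dots,j_n$. Equation (2) becomes

$$\xi^*(i)=A(i)+\sum_l\mathbb E_i[M_l\,\xi^*(j_l)]+\mathbb E_i\mathcal R(\omega,\bar Y,\Xi^*),\tag{5}$$

where

$$A(i):=\frac{\mathbb E_iF(\omega,\bar Y)-\bar u(i)}{\delta},\qquad M_l:=\mathbb E_i[G_l(\omega,\bar Y)\mid\omega_l].$$

Both $A$ and $M_l$ are estimable by lemma 2.1(a). Since $|\bar Y-Y^*|\le\delta^2$ and $F$ has bounded second derivatives, for small $\delta$ we have

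$$|A|\le C\delta,\qquad\sum_l\mathbb E_i|M_l|\le\eta+C\delta\le2\eta.$$

*Step 2: The three terms.* Suppose for now that we can call a procedure returning unbiased estimates of $\xi^*(j)$ in $[-1,1]^q$. We construct unbiased estimates $X_0,X_1,X_2$ of the three terms in (5).

Lemma 2.1(b) gives $X_0$ with $|X_0|\le C\delta$. It makes no calls.

For the second term, let $\varrho_l:=(\eta^2/n^2+\|M_l\|_F^2)^{1/2}$, where $\|\cdot\|_F$ is the Frobenius norm, and let $\bar\varrho:=\sum_l\mathbb E_i\varrho_l$. Then

$$\varrho_l\ge\eta/n,\qquad|M_l|\le q\varrho_l,\qquad\bar\varrho\le(1+2q)\eta.$$

By lemma 2.1(a), $\varrho_l$, $\bar\varrho$ and $1/\varrho_l$ are estimable. For the last of these, use a smooth function equal to $1/y$ on $[\eta/n,\infty)$. By lemma 2.1(c), we can draw $(l,\omega_l)$ with density $\varrho_l/\bar\varrho$ relative to counting measure on $l$ and the law of $\omega_l$.

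Under this law, $(\bar\varrho M_l/\varrho_l)\xi^*(j_l)$ has the second term of (5) as its mean. The matrix in parentheses is estimable and has norm at most $q(1+2q)\eta$. Estimate it by lemma 2.1(b), and multiply by the result of one call at $j_l$. This gives $X_1$ with $|X_1|\le c_1\eta$, where $c_1$ depends only on $r$ and $q$.

For the third term, Taylor's formula gives $|\mathcal R|\le C\delta$. The first derivatives of $\mathcal R$ in $\Xi$ are $\partial_lF(\omega,Y+\delta\Xi)-G_l(\omega,Y)=O(\delta)$. Those of order $h\ge2$ are $O(\delta^{h-1})$, and the top Hölder constant is $O(\delta^{r-1})$. So the sections of $\mathcal R$ in the $\Xi$ coordinates have $C^r$ norm at most $C\delta$. Its sections in the $Y$ coordinates have norm at most $C/\delta$.

Draw $\omega$ and apply lemma 5.2, with $d=\lceil1/\delta\rceil$ for the $Y$ coordinates and $d=1$ for the $\Xi$ coordinates. This gives $X_2$ with $|X_2|\le C\delta$, using $16nq4^J$ calls. This number does not depend on $\delta$.

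*Step 3: The recursion.* With $m$ as in lemma 5.1, put

$$b:=\frac1{4m},\qquad\lambda_1:=\frac12\Big(\frac b2\Big)^\alpha,\qquad\lambda_2:=\frac12\Big(\frac b{32nq}\Big)^\alpha,\qquad\eta:=\frac{\lambda_1}{3c_1}.$$

Thus $\eta$ depends only on $r$ and $q$. Fix $\delta$ so small that the bounds in step 1 hold, $|X_0|\le1/3$ and $|X_2|\le\lambda_2/3$.

On input $i$, our procedure draws independent uniforms $U_1,U_2$ and returns

$$X_0+\frac{\mathbb 1\{U_1\le\lambda_1\}}{\lambda_1}X_1+\frac{\mathbb 1\{U_2\le\lambda_2\}}{\lambda_2}X_2.$$

It computes $X_1$ and $X_2$ only when they are needed, and it answers their calls by calling itself. If those calls return values in $[-1,1]^q$, then so does the procedure.

The number $N$ of direct calls and their inputs do not depend on any returned value. The tree of calls is therefore well defined. For all $t>0$,

$$\mathbb P\{N>t\}\le\big(2^\alpha\lambda_1+(32nq)^\alpha\lambda_2\big)t^{-\alpha}=(b/t)^\alpha.$$

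So $\mathbb EN\le mb=1/4$, and the size $\sigma$ of the tree has mean at most $4/3$. In particular, the recursion ends almost surely.

For unbiasedness we use a truncation argument, as in Huber (2017). Replace each call at depth $L$ by the true value of $\xi^*$. By (5) and induction on depth, the modified output has mean $\xi^*(i)$. It equals the actual output unless the tree reaches depth $L$. Bounded convergence as $L\to\infty$ shows that the actual output also has mean $\xi^*(i)$.

*Step 4: Cost.* List the nodes in breadth-first order, and let $N_k$ be the number of children of node $k$. Then $\sigma$ is a stopping time and $\sum_{k\le\sigma}N_k=\sigma-1$. Lemma 5.1 gives

$$\mathbb P\{\sigma-1>\sigma/2+t\}\le Ct^{-\alpha},$$

so $\sigma$ has an admissible tail. The work at a node, excluding its descendants, has an upper bound that is determined before its children are run. By step 2, this bound is admissible conditional on all earlier nodes. A second application of lemma 5.1 shows that the total cost is admissible. $\square$

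*Proof of theorem 3.1.* Note that $|v_p|\le B^2$. We apply theorem 3.2 with $q=3$, $R=[0,1]^2\times[-2B^2,2B^2]$, $\delta_0=1/B$ and

$$u^*(i):=\big(p^*,\ x^*(z),\ w^*(s(i))\big),\qquad i=(\tau,z)\in I.$$

*Step 1: $u^*$ is approximable.* We use sparse sampling (Kearns, Mansour and Ng, 2002). Let $\hat w_0:=0$. Let $\hat w_{h+1}(s,p)$ be the average of $N$ independent copies of

$$k(s,s')\big[\pi(s',p)+\beta\max\{0,\hat w_h(s',p)\}\big],$$

where $s'$ is a reference draw, and truncate the average to $[-B^2,B^2]$. Each copy is bounded by $B^3$, and $k(s,s')$ has mean one. Hence $e_h:=\sup_{s,p}\mathbb E|\hat w_h(s,p)-Pv_p(s)|$ satisfies $e_{h+1}\le\beta e_h+B^3/\sqrt N$. It follows that $Pv_p(s)$ is approximable, at a cost depending only on $B$ and the accuracy.

The function $Pv_p(s)$ is $B^2$-Lipschitz in $p$ and $B^3$-Lipschitz in $\phi$. It increases in $p$ at rate at least $1/B$. Approximate $Pv_p(\diamond)-c_e$ with mean error $\epsilon^2$ at each point of a price grid of mesh $\epsilon$, and select the point where the result is smallest in absolute value. The largest error on the grid has mean $O(\epsilon)$, so the selected point has mean distance $O(\epsilon)$ from $p^*$.

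Thus $p^*$ and $w^*(s)$ are approximable. The same grid search, now using $\partial_\phi w^*\ge1/B$, shows that $x^*(z)$ is approximable. By the Lipschitz bound, so is $w^*(s(i))$.

*Step 2: A smooth form of the Bellman equation.* If $j=(\tau',z')$ is a reference draw from the characteristic of $s$, then

$$w^*(s)=\mathbb E\big[k(s,j)\pi(j,p^*)+\beta(1-x^*(z'))\,k(s,s(j))\,w^*(s(j))\big].\tag{6}$$

Here $j$ is read as a state in the first term and as a label in the second.

Fix an integer $\ell$. Let $j_a=(\tau_a,z_a)$, $a=1,\dots,\ell$, be successive reference draws starting from the characteristic of $s$. For variables $x_1,\dots,x_\ell\in[0,1]$ and $w'\in[-2B^2,2B^2]$, set $s_0:=s$, $s_a:=j_a[x_a]$ and

$$\Pi_a:=\prod_{h=1}^a\beta(1-x_h)k(s_{h-1},s_h),\qquad W(s,p):=\sum_{a=1}^\ell\Pi_{a-1}k(s_{a-1},j_a)\pi(j_a,p)+\Pi_\ell w'.$$

The *true values* of these variables are $x_a=x^*(z_a)$ and $w'=w^*(s(j_\ell))$. At the true values, $\mathbb E\Pi_a\le\beta^a$, and iterating (6) gives

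$$\mathbb EW(s,p^*)=w^*(s)\qquad(s\in S\cup\{\diamond\}).\tag{7}$$

Moreover, $\gamma(s):=\mathbb E\,\partial_pW(s,p^*)$ lies in $[1/B,B^2]$.

Now fix $a<\ell$. Let $x_a$ vary, keeping $p=p^*$ and the other variables at their true values. The first $a$ summands of $W$ do not involve $x_a$. By (6), the rest of $W$ has conditional mean $\Pi_aw^*(s_a)$ given $j_1,\dots,j_a$. Integrating this over $\tau_a$ yields

$$\beta\,\Pi_{a-1}\int_{x_a}^1k(s_{a-1},(\phi,z_a))\,w^*(\phi,z_a)\,d\phi.$$

The derivative of this expression vanishes at $x_a=x^*(z_a)$, because $w^*(x^*(z_a),z_a)=0$. Therefore, at the true values,

$$\mathbb E[\partial_{x_a}W(s,p^*)\mid z_1,\dots,z_a]=0\qquad(a<\ell).\tag{8}$$

The variables $x_\ell$ and $w'$ enter only through $\Pi_\ell w'$. Hence, with $C$ independent of $\ell$,

$$\mathbb E\,|\partial_{(x_\ell,w')}W(s,p^*)|\le C\beta^{\ell-1}.\tag{9}$$

*Step 3: A Newton step.* Given $i=(\tau,z)$, draw two independent paths, one from $\diamond$ and one from $z$. Denote the corresponding functions by $W^\diamond$ and $W$, each with its own variables $x_1,\dots,x_\ell,w'$. For $y=(p,x,w)\in R$, put

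$$\Psi:=\big(W^\diamond(\diamond,p)-c_e,\ \ W((x,z),p),\ \ w-W(i[x],p)\big).$$

At $y=u^*(i)$ and the true values, (7) shows that $\mathbb E\Psi=0$ and that

$$D(i):=\mathbb E\,\partial_y\Psi=\begin{pmatrix}\gamma(\diamond)&0&0\\ \gamma(x^*(z),z)&\partial_\phi w^*(x^*(z),z)&0\\ -\gamma(s(i))&-(1-\tau)\,\partial_\phi w^*(s(i))&1\end{pmatrix}.$$

This matrix belongs to the box of lower triangular matrices with entries bounded by $B^3$ and diagonal entries at least $1/B$. On that box, inversion is bounded and Lipschitz, with constants depending only on $B$.

The family $D$ is approximable: replace derivatives by difference quotients, replace $u^*$ by the approximations from step 1, and average over independent paths. Projecting onto the box and inverting gives, for any $\epsilon>0$, a random matrix $\hat H$ with

$$|\hat H|\le C,\qquad\mathbb E|\hat H-D(i)^{-1}|\le\epsilon.$$

Its cost is bounded, and $C$ does not depend on $\ell$ or $\epsilon$.

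Let $\omega$ consist of the two paths and an independent $\hat H$, and define

$$F:=y-\hat H\Psi.$$

We regard $F$ as a function of $n=2\ell+1$ arguments in $R$. Their indices, the parts of $\omega$ on which we condition, and their contributions to (3) are as follows.

- The argument $y$ has index $i$, and we condition on nothing. It contributes $|\mathrm{Id}-\mathbb E[\hat H]D(i)|\le C\epsilon$.
- For each path and each $a<\ell$, an argument with index $(0,z_a)$ supplies $x_a$ as its second coordinate. We condition on $z_1,\dots,z_a$. By (8) and the independence of $\hat H$, it contributes zero.
- For each path, an argument with index $j_\ell$ supplies $(x_\ell,w')$ as its last two coordinates. We condition on all of $\omega$. By (9), it contributes at most $C\beta^{\ell-1}$.

Choose $\ell$ and $\epsilon$, depending only on $r$ and $B$, so that (3) holds. Equation (2) holds because $\hat H$ is independent of $\Psi$ and $\mathbb E\Psi=0$. The function $F$ is a polynomial in its arguments and in finitely many values of $k$ and $\pi$, taken at affine functions of those arguments. So its $C^r$ norm is bounded in terms of $r$ and $B$. By theorem 3.2, $u^*$ is estimable with estimates in $R$.

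*Step 4: The sampler.* We now know that $p^*$ and $x^*(z)$ are estimable. By (6) and lemma 2.1(a), so is $w^*(s)$. The weights $\kappa_0$, $\kappa_1$ and $k(s(i),\cdot)$ are estimable by lemma 2.1(a), and they are at least $\epsilon_0$. By lemma 2.1(c), each draw in algorithm 1 is exact and has admissible cost.

The number of draws is geometric, so the total cost is admissible. By lemma 3.1, the output has law $\mu^*$. Finally, to estimate an aggregate, draw $s$ from $\mu^*$ and apply lemma 2.1(a) to $h(s,p^*)$. $\square$

*Proof of proposition 3.1.* We use a one-parameter family of models. Let $z=(\chi,y)\in\{0,1\}\times[0,1)$. Under $Q$, the cost shock $\chi$ is Bernoulli$(\theta)$ and the *tag* $y$ is uniform, independently of each other and of the past.

Write $u:=2\phi-1$. With $U$ uniform on $[-1,1]$, define

$$\psi(A):=\tfrac12\,\mathbb E(1+AU)^+,\qquad \varphi(A):=6A-\tfrac32\,\mathbb E[U(1+AU)^+].$$

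Both functions are smooth for $A>1$, and $\varphi'>5$. Take $\beta=1/2$, $c_e=1$, $k(\diamond,\cdot)=1$, $k(s,s')=1+uu'/2$, and

$$\pi(s,p)=1-\psi(2)+p-\chi+a(p)u,\qquad a(p):=\varphi(2)+\frac{((p-1/2)^+)^r}{2r}.$$

Only $Q$ depends on $\theta$. Substitution in the Bellman equation shows that $p$ is the equilibrium price, with $w^*=1+Au$ on $S$, whenever

$$\theta=p+\psi(A)-\psi(2),\qquad\varphi(A)=a(p).\tag{10}$$

Since $a'(1/2)=0$, these equations have a $C^1$ solution $(p(\theta),A(\theta))$ on a small compact interval $\Theta$ centered at $1/2$. It satisfies $p(1/2)=1/2$, $A(1/2)=2$ and $p'(1/2)=1$. For large $B$, assumptions 2.1 and 2.2 hold for all $\theta\in\Theta$. In terms of $u$, the exit threshold is $u_0=-1/A(\theta)$. It is strictly increasing for $\theta>1/2$.

(a) By (1), the density of $u$ under $\mu^*$, relative to the uniform law, is $1+\varkappa u$, where $\varkappa=\frac12\mathbb E[U(1+\varkappa U);\,U\ge u_0]$. Solving for $\varkappa$ gives

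$$f(\theta):=\int u\,d\mu^*=\frac{1-u_0^2}{2(11+u_0^3)}.\tag{11}$$

The right-hand side has nonzero derivative in $u_0$ at $u_0=-1/2$.

Suppose that an exact sampler has tail exponent $\alpha'>r/2$, and fix a noninteger $r'\in(r,2\alpha')$. Adapting the converse argument of Holtz, Nazarov and Peres (2011), we show that $f\in C^{r'}(\Theta)$.

Let $X$ be the value of $u$ at the output. Write $f=\sum_jf_j$, where $f_j(\theta):=\mathbb E_\theta[X;E_j]$, $E_0:=\{T\le1\}$ and $E_j:=\{2^{j-1}<T\le2^j\}$. On $E_j$, at most $n:=2^j$ cost shocks are drawn. So $f_j$ is a polynomial, and for complex $\zeta$,

$$f_j(\theta+\zeta)=\mathbb E_\theta\Big[X\,\mathbb 1_{E_j}\prod_{h=1}^n\Big(1+\zeta\frac{\chi_h-\theta}{\theta(1-\theta)}\Big)\Big].$$

Let $|\zeta|=n^{-1/2}$. For each fixed even $M$, every factor has $M$-th absolute moment at most $1+C/n$, because the term linear in $\zeta$ has mean zero. The product is therefore bounded in $L^M$. For large $M$, Hölder's inequality gives $|f_j(\theta+\zeta)|\le Cn^{-r'/2}$.

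Cauchy's estimate now yields $|f_j^{(l)}|\le C_l2^{j(l-r')/2}$ on $\Theta$. So the series can be differentiated $l=\lfloor r'\rfloor$ times, and

$$|f^{(l)}(\theta)-f^{(l)}(\theta')|\le C\sum_j2^{j(l-r')/2}\min\{1,2^{j/2}|\theta-\theta'|\}\le C|\theta-\theta'|^{r'-l}.$$

Thus $f\in C^{r'}(\Theta)$. By (11), $A(\theta)$ is $C^{r'}$ near $1/2$. By (10), so are $p(\theta)$ and $a(p(\theta))$. Since $p'(1/2)=1$, the function $a$ is $C^{r'}$ near $1/2$, which contradicts its definition. The statement about expected cost follows from Markov's inequality, with $\alpha'=1$.

(b) Choose $\theta_1,\theta_2\in\Theta$ with productivity thresholds $x_1<x_2$. A terminating run sees finitely many cost shocks, so the laws of the run under $\theta_1$ and $\theta_2$ are mutually absolutely continuous. An answer given almost surely under one is given almost surely under the other. But a firm with $\phi\in(x_1,x_2)$ strictly prefers to stay under $\theta_1$ and to exit under $\theta_2$.

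(c) Keep $\theta_1$ and $\theta_2$. Fix a smooth, nonzero $g$ with $0\le g\le1/2$ and support in $(x_1,x_2)$. Divide $[0,1)$ into $N$ equal cells. Let $b(y)=\pm1$ take opposite signs on the two halves of each cell.

Perturb model $\theta\in\{\theta_1,\theta_2\}$ by multiplying $k(s,s')$ by $1+g(\phi)b(y')$ for $s\in S$. This changes neither the values nor the equilibrium law of $\phi$. The assumptions continue to hold, with a $B$ that does not depend on $N$ or $b$. By (1), the equilibrium mean of $b(y)$ in the perturbed model is

$$m_\theta:=\int g(\phi)\mathbb 1\{\phi\ge x^*\}\,d\mu^*.$$

This number does not depend on $b$, and $m_{\theta_1}>0=m_{\theta_2}$.

Suppose that an exact sampler exists. Let $y_1,y_2,\dots$ be the tags of its draws from $P$ and $Q$. Put $g_h:=g(\phi)$ if draw $h$ comes from $P((\phi,z),\cdot)$, and $g_h:=0$ otherwise. Let $y_{\rm out}$ be the tag of the output. The $y_h$ are almost surely distinct. Define $\Gamma:=g_h$ if $y_{\rm out}=y_h$ for some $h$, and $\Gamma:=0$ otherwise.

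Let $\Omega_N$ be the event that the run terminates, the $y_h$ lie in distinct cells, and $y_{\rm out}$ either equals some $y_h$ or lies in none of their cells. In the unperturbed model, $\mathbb P_\theta(\Omega_N)\to1$ as $N\to\infty$.

The likelihood ratio of a terminating run in the perturbed model is $L_b=\prod_h(1+g_hb(y_h))$. Average over the $2^N$ choices of $b$. On $\Omega_N$, the average of $L_b$ is $1$, and the average of $L_b\,b(y_{\rm out})$ is $\Gamma$. The first fact shows that the average perturbed probability of $\Omega_N$ equals $\mathbb P_\theta(\Omega_N)$. Exactness and the second fact then give

$$\big|m_\theta-\mathbb E_\theta[\Gamma;\Omega_N]\big|\le1-\mathbb P_\theta(\Omega_N).$$

Letting $N\to\infty$, we obtain $\mathbb E_{\theta_1}\Gamma>0=\mathbb E_{\theta_2}\Gamma$. Since $\Gamma\ge0$, this contradicts the mutual absolute continuity of the two laws, which holds as in part (b). $\square$
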